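\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\rt}{\mathrm{rt}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\elas}{\mathrm{elas}}
\newcommand{\rteff}{\textnormal{rt-eff}}
\newcommand{\rmN}{\mathrm{Normal}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\op}{o_{\pr}}
\newcommand{\Op}{O_{\pr}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\hS}{\widehat{S}}

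\title{A Short Proof of the Limiting Distribution in Elastic Integrative
Analysis of Randomized Trial and Real-World Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Yang, Gao, Zeng and Wang, which
describes the limiting distribution of their elastic estimator of treatment
effect heterogeneity under the null, local, and fixed alternatives. The proof
rests on an exact identity: at the elastic estimator, the pooled estimating
function equals the hard-thresholded test score. One linearization lemma and
one covariance then yield the limiting mixture. The argument covers vector
parameters, nonlinear effect models, and nonparametric nuisance estimators
without sample splitting. We also correct the sign of the local parameter in
the original statement.
\end{abstract}

\section{Introduction}

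Tailoring treatment to patients requires an estimate of the heterogeneity of
treatment effect (HTE). A randomized trial (RT) identifies the HTE but is often
too small to estimate it well, whereas real-world (RW) data are plentiful but
may be confounded. \citet{yang2023} proposed to test the RW data against the
trial and to pool the two samples only if the test accepts. Their Theorem~2
shows that the resulting elastic estimator converges to a mixture built from a
normal and a truncated normal vector. Their mean square error (MSE) formula,
threshold selection, and confidence intervals all derive from this theorem.

The original proof studies acceptance and rejection separately. It finds the
limits of the RT estimator, the pooled estimator, and the test statistic,
proves a proposition on weak convergence conditional on the test result, and
expands the elastic estimator on each event. A matrix calculation then rewrites
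both conditional limits in orthogonal coordinates. \citet{gao2023} use a
similar decomposition for survey data.

Pre-test estimators have long been studied under local alternatives
\citep{sen1979,paindaveine2019}. The closest general work is that of
\citet{ditraglia2016}, in the locally misspecified moment framework of
\citet{newey1985}. He finds the limit of each candidate estimator and of the
estimated moment bias, and combines the candidates by the continuous mapping
theorem, without conditioning. In the exact Gaussian model,
\citet{armstrong2024} and \citet{lin2026} express the pre-test estimator
through two independent normal variables; the independence goes back to
\citet{hausman1978}. The shortest route to the theorem that we can assemble
from earlier work has four parts: control the estimated nuisance functions,
expand the two estimators and the test score, recombine them with random
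weights, and convert the result to orthogonal coordinates.

We remove the last two parts. Whichever way the test goes, the elastic
estimator satisfies a single equation, (\ref{eq:key}) below, and the two random
vectors in its linearization are already the independent components of the
theorem. The pooled estimator needs no separate analysis. The nuisance
functions are handled by one short lemma, which does not refer to the bias of
the RW data and so serves all three hypotheses. Our contribution is the use of
(\ref{eq:key}) to organize the proof. The equation is akin to shrinking the
bias parameter of a suspect moment condition, as in \citet{liao2013}, and the
other tools are standard.

Section~\ref{sec:setup} gives the setting, the assumptions, and the lemma.
Section~\ref{sec:elastic} presents the identity, the theorem, and the bias and
MSE. Section~\ref{sec:conclusion} concludes. Complete proofs follow in the
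supplementary material, and they use no result of \citet{yang2023}.

\section{Basic setup}\label{sec:setup}

\subsection{Notation, the two samples, and the score}

A record $V=(A,X,\delta,Y)$ consists of a binary treatment, covariates, a
source indicator, and the outcome $Y=Y(A)$. The effect modifiers $Z$ are part
of $X$, and the HTE is $\tau_{\psi_0}(Z)$ with $\psi_0\in\mathbb{R}^p$. The RT
sample ($\delta=1$) has $m$ independent records with law $P_1$. The RW sample
($\delta=0$), independent of it, has $n$ independent records with law $P_0$,
and $m/n\to\rho\in(0,1)$. The laws may depend on $n$, as $P_0$ must under a
local alternative. We write $\pr_\delta$ for the empirical measure of sample
$\delta$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the
$L_2(P_\delta)$ norm, and $M^{\otimes2}=MM^\T$. Estimated functions are held
fixed in $P_\delta f$ and $\|f\|$.

Let $H_\psi=Y-\tau_\psi(Z)A$, $\dot\tau_\psi=\partial\tau_\psi/\partial\psi$,
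and
\[
e_\delta(X)=\E(A\mid X,\delta),\quad
\mu_\delta(X)=\E(H_{\psi_0}\mid X,\delta),\quad
\sigma_\delta^2(X)=\V(H_{\psi_0}\mid X,\delta).
\]
The score, due to \citet{robins1994}, is
\[
S_\psi(V)=q_\psi\{H_\psi-\mu_\delta(X)\}\{A-e_\delta(X)\},\qquad
q_\psi=\dot\tau_\psi(Z)/\sigma_\delta^2(X).
\]
Everything below also holds if the weight is frozen at $q_{\psi_0}$. Let
$\hS_\psi$ be the score with estimators $\widehat\mu_\delta$ and
$\widehat e_\delta\in[0,1]$ in place of $\mu_\delta$ and $e_\delta$. As in the
original proof, $\widehat e_1=e_1$ and $\sigma_\delta^2$ is taken as given. The
information matrices $\cI_\rt=\lim P_1S_{\psi_0}^{\otimes2}$ and
$\cI_\rw=\lim P_0S_{\psi_0}^{\otimes2}$ are assumed to exist and to be positive
definite. Put
\[
V_\rt=(\rho\cI_\rt)^{-1},\quad V_\eff=(\rho\cI_\rt+\cI_\rw)^{-1},\quad
V_\rteff=V_\rt-V_\eff,\quad \Sigma_{SS}=\cI_\rw+\cI_\rw V_\rt\cI_\rw .
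\]

\subsection{Identification and regularity conditions}

\begin{assumption}[RT validity]\label{as:rt}
In the trial, $\E\{Y(1)-Y(0)\mid X\}=\tau_{\psi_0}(Z)$, each $Y(a)$ is
independent of $A$ given $X$, and $0<e_1(X)<1$.
\end{assumption}

In the trial we then have $\E(H_{\psi_0}\mid A,X)=\E\{Y(0)\mid X\}$, so
$P_1S_{\psi_0}=0$. No such condition is imposed on the RW data.

\begin{assumption}[Nuisance rates]\label{as:rate}
For $\delta=0,1$, the errors $\|\widehat e_\delta-e_\delta\|$ and
$\|\widehat\mu_\delta-\mu_\delta\|$ are $\op(1)$, and their product is
$\op(n^{-1/2})$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
For $\delta=0,1$, a ball $\Psi$ centered at $\psi_0$, and a constant $C$:
\begin{enumerate}
\item[(i)] with probability tending to one, $S_{\psi_0}$ and all $\hS_\psi$,
$\psi\in\Psi$, lie in a Donsker class $\mathcal F$;
\item[(ii)] $\tau_\psi$ is differentiable and $q_\psi$ is continuous on $\Psi$;
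as $\psi\to\psi_0$, $\|S_\psi-S_{\psi_0}\|\to0$ and
$P_\delta(S_\psi-S_{\psi_0})=-B_\delta(\psi-\psi_0)+o(|\psi-\psi_0|)$ for some
matrix $B_\delta$;
\item[(iii)] almost surely, $|\dot\tau_\psi(Z)|\le C$ on $\Psi$ and
$\sigma_\delta^{-2}(X)\le C$.
\end{enumerate}
\end{assumption}

From (i) we use only asymptotic equicontinuity
\citep[Section~2.1.2]{vdvw1996}: for every $\epsilon_n\to0$, in outer
probability,
\begin{equation}\label{eq:equi}
\sup\bigl\{n^{1/2}|(\pr_\delta-P_\delta)(f-g)|:
f,g\in\mathcal F,\ \|f-g\|\le\epsilon_n\bigr\}\to0 .
\end{equation}
If $P_\delta$ varies with $n$, the conditions are read along the sequence: (i)
means (\ref{eq:equi}) together with the Lindeberg condition for
$S_{\psi_0}-P_\delta S_{\psi_0}$, and the limits in (ii) are taken as
$(\psi,n)\to(\psi_0,\infty)$.

\begin{assumption}[Information equality]\label{as:info}
$B_1=\cI_\rt$ and, except under the fixed alternative of
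Section~\ref{sec:test}, $B_0=\cI_\rw$.
\end{assumption}

\begin{remark}[Comparison with the original conditions]\label{rmk:cond}
Assumptions~\ref{as:rt}--\ref{as:reg} are Assumptions 1, 3 and S1 of
\citet{yang2023}. The last is written there at $\psi_0$ alone. We state it in
the form that their Taylor expansions and empirical process step require,
namely near $\psi_0$ and for the estimated scores. Assumption~\ref{as:info} is
the information equality invoked in their Section~S2, and the theorem fails
without it (Remark~\ref{rmk:info}). It follows from their equations (4) and
(5), by which $H_{\psi_0}-\mu_\delta$ has mean zero and variance
$\sigma_\delta^2$ given $(A,X)$. Indeed, for a fixed law with this property,
$P_\delta S_\psi=-P_\delta\{q_\psi e_\delta(1-e_\delta)(\tau_\psi-\tau_{\psi_0})\}$,
and dominated convergence gives
\[
B_\delta=P_\delta\{e_\delta(1-e_\delta)\dot\tau_{\psi_0}^{\otimes2}/\sigma_\delta^2\}
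=P_\delta S_{\psi_0}^{\otimes2}.
\]
\end{remark}

\subsection{From the score to a linear expansion}

Define $J_1=\rho B_1$, $J_0=B_0$, and
\[
U_\delta(\psi)=n^{-1/2}\sum_{i:\delta_i=\delta}\hS_\psi(V_i),\qquad
G_{\delta,n}=n^{-1/2}\sum_{i:\delta_i=\delta}S_{\psi_0}(V_i).
\]
The pooled versions are $J=J_0+J_1$, $U=U_0+U_1$, and $W_n=G_{0,n}+G_{1,n}$.

\begin{lemma}\label{lem:lin}
Suppose Assumptions~\ref{as:rate} and \ref{as:reg} hold, and let $r_n\to0$.
Write $h=n^{1/2}(\psi-\psi_0)$. For $\delta=0,1$, uniformly over
$|\psi-\psi_0|\le r_n$,
\[
U_\delta(\psi)=G_{\delta,n}-J_\delta h+\op(1)(1+|h|).
\]
\end{lemma}

The lemma combines the usual expansion for Z-estimators
\citep[Theorem~5.21]{vdv1998} with the product bound for an orthogonal score
\citep{chernozhukov2018}, which \citet{yang2023} also use.

\section{Limiting distribution of the elastic estimator}\label{sec:elastic}

\subsection{The test and the estimator}\label{sec:test}

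The three hypotheses on the RW data are as follows.
\begin{description}
\item[${\rm H}_0$] (Null) $P_0S_{\psi_0}=0$; in this case put $\eta=0$.
\item[${\rm H}_a$] (Fixed alternative) $P_0S_{\psi_0}=\eta_{\rm fix}\ne0$.
\item[${\rm H}_{a,n}$] (Local alternative) $P_0S_{\psi_0}=n^{-1/2}\eta$.
\end{description}
Let $\hpsi_\rt$ solve $U_1(\psi)=0$, and let $\widehat\Sigma_{SS}$ be
consistent for $\Sigma_{SS}$. The test score and the test statistic are
\[
\heta=U_0(\hpsi_\rt),\qquad T=\heta^\T\widehat\Sigma_{SS}^{-1}\heta .
\]
Fix $\gamma\in(0,1)$, and let $c_\gamma$ be the upper $\gamma$ quantile of
$\chi_p^2$. The elastic estimator $\hpsi_\elas$ equals $\hpsi_\rt$ if
$T\ge c_\gamma$ and solves $U(\psi)=0$ otherwise.

Section~\ref{sec:roots} shows that $U_1$ has a consistent root, as does $U$
under ${\rm H}_0$ and ${\rm H}_{a,n}$. If these equations have several roots,
consistent ones are meant. Under ${\rm H}_a$ the choice of pooled root is
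immaterial.

\subsection{Elastic integration as a single equation}

The elastic estimator satisfies, exactly,
\begin{equation}\label{eq:key}
\boxed{\,U(\hpsi_\elas)=\heta\,\bone(T\ge c_\gamma).\,}
\end{equation}
If the test accepts, both sides vanish. If it rejects, the left side is
$U_0(\hpsi_\rt)+U_1(\hpsi_\rt)=\heta+0$.

The proof now has three steps. First, Lemma~\ref{lem:lin} expresses $\heta$
linearly in $G_{0,n}$ and $G_{1,n}$, which already settles ${\rm H}_a$. Second,
under the other two hypotheses the same lemma turns (\ref{eq:key}) into
\begin{equation}\label{eq:rep}
n^{1/2}(\hpsi_\elas-\psi_0)=J^{-1}\{W_n-\heta\,\bone(T\ge c_\gamma)\}+\op(1).
\end{equation}
Third, the normal limits of $W_n$ and $\heta$ are uncorrelated.

Let $F_k(\cdot;\lambda)$ be the $\chi_k^2$ distribution function with
non-centrality $\lambda$. Let $V_\eff^{1/2}$ and $\Sigma_{SS}^{1/2}$ be
symmetric square roots. As in the original proof, $V_\rteff^{1/2}$ stands for
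$V_\eff\Sigma_{SS}^{1/2}$. This matrix need not be symmetric, but we show that
$(V_\rteff^{1/2})^{\otimes2}=V_\rteff$.

\begin{theorem}[Theorem 2 of Yang et al., with the sign corrected]\label{thm:main}
Suppose Assumptions~\ref{as:rt}--\ref{as:info} hold. Let
$\cZ_1\sim\rmN(\Sigma_{SS}^{-1/2}\eta,I)$ and
$\cZ_2\sim\rmN(V_\eff^{1/2}\eta,I)$ be independent. Let
$\cZ_{c_\gamma}^{\rm t}$, also independent of $\cZ_2$, have the law of $\cZ_1$
given $|\cZ_1|^2\ge c_\gamma$. Define the mixture
\begin{equation}\label{eq:mix}
\mathcal M(\gamma;\eta)=
\begin{cases}
V_\eff^{1/2}\cZ_2-V_\rteff^{1/2}\cZ_{c_\gamma}^{\rm t},&\text{with probability }\xi,\\
V_\eff^{1/2}\cZ_2,&\text{with probability }1-\xi.
\end{cases}
\end{equation}
Then $n^{1/2}(\hpsi_\elas-\psi_0)$ converges in distribution to the following
limits.
\begin{enumerate}
\item Under ${\rm H}_0$, the limit is $\mathcal M(\gamma;0)$ with $\xi=\gamma$.
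\item Under ${\rm H}_a$, the limit is $\rmN(0,V_\rt)$, and
$\pr(T\ge c_\gamma)\to1$.
\item Under ${\rm H}_{a,n}$, the limit is $\mathcal M(\gamma;\eta)$ with
$\xi=1-F_p(c_\gamma;\lambda)$ and $\lambda=\eta^\T\Sigma_{SS}^{-1}\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}[The sign of the local parameter]\label{rmk:sign}
The mixture printed in \citet{yang2023} is the negative of (\ref{eq:mix}),
that is, $\mathcal M(\gamma;-\eta)$. Their proof takes the mean derivative of
the score to be the information, whereas Remark~\ref{rmk:cond} shows that it is
minus the information. Parts 1 and 2 are unaffected. Part 3 holds as printed if
$\eta$ is defined from $-S_\psi$, a score that gives the same estimators and
the same test.

To see the direction, take no covariates, $\tau_\psi=\psi$, $\psi_0=0$,
$e_\delta=1/2$, and $Y=(1-\delta)\beta_nA+\epsilon$, with independent standard
normal $\epsilon$ and $\beta_n\to0$. Then
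$P_0S_{\psi_0}=\beta_n/(4+\beta_n^2)$. Thus $\eta>0$ means that the RW data
overstate the effect, and pooling biases the estimator upward.
\end{remark}

\begin{remark}[Role of the information equality]\label{rmk:info}
Representation (\ref{eq:rep}) holds without Assumption~\ref{as:info}, provided
$J_1$ and $J$ are invertible. The limits of $\heta$ and $W_n$ then have
covariance $\cI_\rw-B_0B_1^{-1}\cI_\rt$, which need not vanish. Part 2 also
needs the assumption: for $p=1$ the limiting variance is
$\cI_\rt/(\rho B_1^2)$ with $B_1>0$, and this equals $V_\rt$ only if
$B_1=\cI_\rt$.
\end{remark}

\subsection{Bias and MSE of the limit}

Corollary~1 of \citet{yang2023} follows, with the same change of sign.

\begin{corollary}\label{cor:mse}
The mean and second moment of $\mathcal M(\gamma;\eta)$ are
\begin{align*}
{\rm bias}(\gamma,\eta)&=V_\eff\,\eta\,F_{p+2}(c_\gamma;\lambda),\\
{\rm mse}(\gamma,\eta)&=V_\eff+V_\rteff\{1-F_{p+2}(c_\gamma;\lambda)\}
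+(V_\eff\eta)^{\otimes2}\{2F_{p+2}(c_\gamma;\lambda)-F_{p+4}(c_\gamma;\lambda)\}.
\end{align*}
\end{corollary}

\section{Concluding remarks}\label{sec:conclusion}

In the original estimating equation, the test indicator multiplies the RW
score. The slope of the equation is therefore random even in the limit, which
leads to a division into cases. Identity (\ref{eq:key}) moves the indicator to
the right-hand side and leaves the constant limiting slope $-J$. In statistical
terms, discarding the RW data is the same as pooling them after subtracting
their estimated bias. Like the original theorem, our result concerns a fixed
$\gamma$; we have not examined adaptive thresholds or the elastic confidence
intervals.

\begin{thebibliography}{99}\small

\bibitem[Aitchison and Silvey(1958)]{aitchison1958}
Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of
parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.

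\bibitem[Armstrong et al.(2024)]{armstrong2024}
Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification.
arXiv:2305.14265.

\bibitem[Chernozhukov et al.(2018)]{chernozhukov2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey,
W. and Robins, J. (2018). Double/debiased machine learning for treatment and
structural parameters. \emph{Econom. J.} 21, C1--C68.

\bibitem[DiTraglia(2016)]{ditraglia2016}
DiTraglia, F. J. (2016). Using invalid instruments on purpose: focused moment
selection and averaging for GMM. \emph{J. Econometrics} 195, 187--208.

\bibitem[Gao and Yang(2023)]{gao2023}
Gao, C. and Yang, S. (2023). Pretest estimation in combining probability and
non-probability samples. arXiv:2305.17801.

\bibitem[Hausman(1978)]{hausman1978}
Hausman, J. A. (1978). Specification tests in econometrics.
\emph{Econometrica} 46, 1251--1271.

\bibitem[Judge and Bock(1978)]{judge1978}
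Judge, G. G. and Bock, M. E. (1978). \emph{The Statistical Implications of
Pre-Test and Stein-Rule Estimators in Econometrics}. North-Holland.

\bibitem[Liao(2013)]{liao2013}
Liao, Z. (2013). Adaptive GMM shrinkage estimation with consistent moment
selection. \emph{Econometric Theory} 29, 857--904.

\bibitem[Lin et al.(2026)]{lin2026}
Lin, Z., Bickel, P. J. and Ding, P. (2026). Introducing the b-value: combining
unbiased and biased estimators from a sensitivity analysis perspective.
arXiv:2602.16310.

\bibitem[Newey(1985)]{newey1985}
Newey, W. K. (1985). Generalized method of moments specification testing.
\emph{J. Econometrics} 29, 229--256.

\bibitem[Paindaveine et al.(2019)]{paindaveine2019}
Paindaveine, D., Rasoafaraniaina, J. and Verdebout, T. (2019). Preliminary test
estimation in ULAN models. arXiv:1906.10967.

\bibitem[Robins(1994)]{robins1994}
Robins, J. M. (1994). Correcting for non-compliance in randomized trials using
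structural nested mean models. \emph{Comm. Statist. Theory Methods} 23,
2379--2412.

\bibitem[Sen(1979)]{sen1979}
Sen, P. K. (1979). Asymptotic properties of maximum likelihood estimators based
on conditional specification. \emph{Ann. Statist.} 7, 1019--1033.

\bibitem[van der Vaart(1998)]{vdv1998}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[van der Vaart and Wellner(1996)]{vdvw1996}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

\bibitem[Yang et al.(2023)]{yang2023}
Yang, S., Gao, C., Zeng, D. and Wang, X. (2023). Elastic integrative analysis
of randomised trial and real-world data for treatment heterogeneity estimation.
\emph{J. R. Stat. Soc. B} 85, 575--596. Our numbering and comments refer to
arXiv:2005.10579.

\end{thebibliography}

\setcounter{section}{0}
\setcounter{equation}{0}
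\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
\begin{center}\Large\bfseries Supplementary material\end{center}

\noindent Section~\ref{sec:S1} proves the linear expansion, and
Section~\ref{sec:S2} proves the theorem and its corollary.

\section{Technical details for the linear expansion}\label{sec:S1}

\subsection{Proof of Lemma~\ref{lem:lin}}

\begin{proof}
Fix $\delta$ and omit it from the nuisance functions. Put $a=\widehat e-e$,
$b=\widehat\mu-\mu$, and $\Delta=\tau_\psi-\tau_{\psi_0}$, so that
$|\Delta|\le C|\psi-\psi_0|$. Then
\[
\hS_\psi-S_\psi=-q_\psi\{b\,(A-\widehat e)+a\,(H_\psi-\mu)\}.
\]
Given $X$, the factor $A-\widehat e$ has mean $-a$ and is bounded by one. The
factor $H_\psi-\mu=(H_{\psi_0}-\mu)-\Delta A$ has mean $-e\Delta$ and second
moment at most $2\sigma^2+2\Delta^2$. These facts use only the definitions of
$e$, $\mu$ and $\sigma^2$, so confounding does not affect them. Since
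$|q_\psi|\le C^2$ and $|q_\psi|^2\sigma^2\le C^3$, there is a constant $K$ such
that, for all $\psi\in\Psi$,
\begin{align}
\|\hS_\psi-S_\psi\|&\le K(\|a\|+\|b\|),\label{eq:norm}\\
|P_\delta(\hS_\psi-S_\psi)|=|P_\delta\{q_\psi a(b+e\Delta)\}|
&\le K\|a\|(\|b\|+|\psi-\psi_0|).\label{eq:mean}
\end{align}
Now write
\[
\pr_\delta\hS_\psi=\pr_\delta S_{\psi_0}+P_\delta(S_\psi-S_{\psi_0})
+P_\delta(\hS_\psi-S_\psi)+(\pr_\delta-P_\delta)(\hS_\psi-S_{\psi_0}).
\]
The following estimates are uniform over $|\psi-\psi_0|\le r_n$. The second
term is $n^{-1/2}\{-B_\delta h+o(|h|)\}$ by Assumption~\ref{as:reg}(ii). The
third is $\op(n^{-1/2})(1+|h|)$ by (\ref{eq:mean}) and
Assumption~\ref{as:rate}. The fourth is $\op(n^{-1/2})$ by (\ref{eq:equi}),
because $\|\hS_\psi-S_{\psi_0}\|=\op(1)$ by (\ref{eq:norm}) and
Assumptions~\ref{as:rate} and \ref{as:reg}(ii). Multiply by $n^{1/2}$ if
$\delta=0$ and by $mn^{-1/2}$ if $\delta=1$.
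\end{proof}

\subsection{Existence of consistent roots}\label{sec:roots}

The original proof takes this for granted; we use the fixed point device of
\citet{aitchison1958}. Under ${\rm H}_0$ or ${\rm H}_{a,n}$, $W_n$ has bounded
mean and variance. By Lemma~\ref{lem:lin}, the continuous map
$h\mapsto h+J^{-1}U(\psi_0+n^{-1/2}h)$ is therefore uniformly $\op(n^{1/4})$ on
the ball $|h|\le n^{1/4}$. With probability tending to one it maps this ball
into itself, so it has a fixed point by Brouwer's theorem. This gives a root of
$U$ within $n^{-1/4}$ of $\psi_0$. The same argument applies to
$(U_1,J_1,G_{1,n})$ under every hypothesis.

\section{Technical details for the elastic estimator}\label{sec:S2}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:lin} applies at any consistent estimator, on letting $r_n$ tend
to zero slowly enough. We also use that $h=\Op(1)+\op(1)(1+|h|)$ implies
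$h=\Op(1)$, so that the remainder is $\op(1)$.

\emph{Step 1: the test score.} The Lindeberg central limit theorem gives
$G_{1,n}\to G_1\sim\rmN(0,\rho\cI_\rt)$ in distribution. Apply the lemma to
$U_1(\hpsi_\rt)=0$ and then to $\heta=U_0(\hpsi_\rt)$:
\begin{equation}\label{eq:rt}
n^{1/2}(\hpsi_\rt-\psi_0)=J_1^{-1}G_{1,n}+\op(1),\qquad
\heta=G_{0,n}-J_0J_1^{-1}G_{1,n}+\op(1).
\end{equation}
Since $J_1=\rho\cI_\rt$, the first expression converges to $\rmN(0,V_\rt)$.
Under ${\rm H}_a$, Chebyshev's inequality gives
$n^{-1/2}G_{0,n}\to\eta_{\rm fix}$, so
$T/n\to\eta_{\rm fix}^\T\Sigma_{SS}^{-1}\eta_{\rm fix}>0$ in probability. Thus,
with probability tending to one, the test rejects and $\hpsi_\elas=\hpsi_\rt$.
This proves part 2.

\emph{Step 2: the elastic estimator.} Under ${\rm H}_0$ or ${\rm H}_{a,n}$, we
have $(G_{0,n},G_{1,n})\to(G_0,G_1)$ in distribution, where
$G_0\sim\rmN(\eta,\cI_\rw)$ is independent of $G_1$. By (\ref{eq:rt}),
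$(W_n,\heta)$ converges to
\[
(W,D)=(G_0+G_1,\ G_0-J_0J_1^{-1}G_1).
\]
The estimator $\hpsi_\elas$ is consistent, being one of two consistent roots.
With $h=n^{1/2}(\hpsi_\elas-\psi_0)$, identity (\ref{eq:key}) and the lemma,
summed over $\delta$, give
\[
\heta\,\bone(T\ge c_\gamma)=W_n-Jh+\op(1)(1+|h|),
\]
which yields (\ref{eq:rep}). As $D$ has a density,
$D^\T\Sigma_{SS}^{-1}D\ne c_\gamma$ almost surely. The continuous mapping
theorem, applied to $(W_n,\heta,\widehat\Sigma_{SS})$, shows that $h$ converges
in distribution to
\begin{equation}\label{eq:limit}
J^{-1}\{W-D\,\bone(D^\T\Sigma_{SS}^{-1}D\ge c_\gamma)\}.
\end{equation}

\emph{Step 3: independence.} Assumption~\ref{as:info} says that
$\V(G_\delta)=J_\delta$. Hence $W$ and $D$ are jointly normal, each with mean
$\eta$, and
\[
\V(W)=J=V_\eff^{-1},\qquad \V(D)=J_0+J_0J_1^{-1}J_0=\Sigma_{SS},\qquad
\cov(D,W)=J_0-J_0J_1^{-1}J_1=0 .
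\]
We may therefore take $\cZ_1=\Sigma_{SS}^{-1/2}D$ and $\cZ_2=V_\eff^{1/2}W$,
and (\ref{eq:limit}) reads
\begin{equation}\label{eq:final}
V_\eff^{1/2}\cZ_2-V_\eff\Sigma_{SS}^{1/2}\cZ_1\bone(|\cZ_1|^2\ge c_\gamma).
\end{equation}
By independence this is the mixture (\ref{eq:mix}), with
$\xi=\pr(|\cZ_1|^2\ge c_\gamma)=1-F_p(c_\gamma;\lambda)$, which equals $\gamma$
when $\eta=0$. This proves parts 1 and 3.

The argument remains valid with threshold zero, in which case
$\hpsi_\elas=\hpsi_\rt$. Comparing the variance of (\ref{eq:final}) with
Step~1 gives $V_\eff+(V_\eff\Sigma_{SS}^{1/2})^{\otimes2}=V_\rt$, which
justifies the notation $V_\rteff^{1/2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mse}}

\begin{proof}
We need two classical moment formulas \citep{judge1978}; the derivation below
condenses the generating function calculation of \citet{yang2023}. The Poisson
mixture form of the non-central $\chi^2$ law gives
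\[
g_k(\nu):=e^{|\nu|^2/2}F_k(c_\gamma;|\nu|^2)
=\sum_{j\ge0}F_{k+2j}(c_\gamma;0)\frac{(|\nu|^2/2)^j}{j!},
\qquad\text{so}\quad\nabla g_k=\nu g_{k+2}.
\]
Also $g_p(\nu)=\int_{|z|^2<c_\gamma}e^{\nu^\T z}\phi(z)\,dz$, where $\phi$ is
the standard normal density. Differentiate once and twice at
$\nu=\Sigma_{SS}^{-1/2}\eta$, and abbreviate $F_k=F_k(c_\gamma;\lambda)$:
\[
\E\{\cZ_1\bone(|\cZ_1|^2<c_\gamma)\}=\nu F_{p+2},\qquad
\E\{\cZ_1^{\otimes2}\bone(|\cZ_1|^2<c_\gamma)\}=IF_{p+2}+\nu^{\otimes2}F_{p+4}.
\]
Put $u=V_\eff\eta$. Expression (\ref{eq:final}) is the difference of two
independent vectors. The first has mean $u$ and second moment
$V_\eff+u^{\otimes2}$. The second has mean $u(1-F_{p+2})$ and second moment
$V_\rteff(1-F_{p+2})+u^{\otimes2}(1-F_{p+4})$. Subtracting the means gives the
bias. Adding the second moments and subtracting $2u^{\otimes2}(1-F_{p+2})$
gives the MSE.
\end{proof}

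\end{document}
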